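# Entropic Token Ordering: The Memory Cost of Predicting Out of Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models predict text better from left to right than from right to left, although both directions have the same entropy. Papadopoulos et al. (2024) asked whether this arrow of time can be derived from first principles, and how it depends on context length and model size. We answer these questions for memory-bounded models of typical finite-state sources, with no hardness assumption. Our approach comes from entropic causal inference, where collisions in a random mechanism make the reverse direction need more entropy. Consider $L$ random letters followed by their label under a random $n$-state automaton. A forward model is optimal with $\log n$ bits of memory. We show that the memory entropy needed is $\Theta(\min(L,\sqrt n))$ in the backward order and $\Theta(\min(L,n))$ in a random order. Below these thresholds, a model does essentially no better than guessing. Up to a constant factor, no order is worse than a random one.

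## 1 Introduction

An autoregressive model predicts the tokens of a sequence one at a time, so it must choose an order. By the chain rule, the best achievable log loss is the same in every order. In practice the choice matters. Shannon (1951) noted that people find backward prediction harder. Papadopoulos et al. (2024) measured a consistent forward advantage for transformers, GRUs and LSTMs, and found that it grows with the context length. They asked for a mathematical explanation, and for the behavior of the gap as models grow. Any-order models and masked diffusions raise the same question for random orders (Kim et al., 2025).

A source with a preferred order can be designed, for example from a one-way function. This does not tell us whether a *typical* simple source has a preferred order, or how much capacity is needed to overcome the preference.

Entropic causal inference studies a related asymmetry. Compton et al. (2022) show that a uniformly random mechanism with low-entropy noise needs much more entropy to run in reverse. They view inputs as balls and states as bins. Along a chain of mechanisms, balls that collide stay together, while balls with different configurations are thrown independently. We apply this view to sequence prediction, with the entropy of the model's memory in place of the entropy of the noise. Our results for a random $n$-state source of length $L\gg\log n$ are as follows.

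1. Backward prediction has a memory threshold of $\Theta(\min(L,\sqrt n))$, while $\log n$ bits suffice going forward. The lower bound excludes even a small improvement over guessing.
2. We give a lower bound for every order that interleaves read and unread tokens. It yields a threshold of $\Theta(\min(L,n))$ for a random order, which is the largest possible.
3. For $L=o(\sqrt n)$ in the backward order, and $L=o(n)$ in a random order, a useful model needs $(1-o(1))L$ bits of storage. This is the cost of keeping the context verbatim.

## 2 Related Work

Papadopoulos et al. (2024) illustrate the arrow of time with integer factoring and with sparse linear maps. They also suggest a connection to simple structural causal models. Finzi et al. (2026) study order dependence for time-bounded observers. Kim et al. (2025) show that some subproblems of random-order prediction are hard under average-case complexity conjectures. Arora et al. (2024) prove, through set disjointness, that the memory of a recurrent model depends on the input order in a recall task. Our bounds are unconditional and concern sources drawn at random.

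In computational mechanics, the memory needed for *exact* prediction is known to depend on the direction (Crutchfield et al., 2009), and the difference is unbounded on constructed examples (Thompson et al., 2018). The closest result for random sources is due to De Felice and Nicaud (2013): recognizing the reversed language of a random automaton takes super-polynomially many states. Such a count does not bound the loss of an approximate predictor, since rare words may account for most of the states.

Sharan et al. (2018) show that a window of $M$ tokens predicts any $n$-state hidden Markov model to within $(\log n)/M$ bits per token. The gap per token between the two directions is therefore necessarily small for a finite-state source, and we measure it per sequence.

Cheng (2026) gives a polynomial-time learner for the source we study, and determines the meeting time of two walks that read the same random word. We use that law in one upper bound. We also adapt its exploration argument to pairs of words in which most letters may be fixed adversarially.

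## 3 Background and Notation

**Random finite-state sources:** Logarithms are to base 2. An automaton consists of a table $f:[n]\times\{0,1\}\to[n]$ and labels $\gamma:[n]\to\{\pm1\}$. All entries and labels are independent and uniform. Write $q\cdot w$ for the state reached from $q$ by the word $w$. The source emits $L+1$ tokens,
$$W_1,\dots,W_L,\;Y,\qquad W\text{ uniform in }\{0,1\}^L,\quad Y=\gamma(1\cdot W).$$
Its entropy is $L$. The hidden states $X_i=f(X_{i-1},W_i)$ form a causal chain with one bit of noise per step. Unlike in Compton et al. (2022), the same mechanism is reused at every step.

Throughout, $n$ is large and $L/\log n\to\infty$. "With high probability" means with probability $1-o(1)$.

**Orders and models:** An order is a permutation of the token positions. Let $T_1,\dots,T_{L+1}$ be the tokens in that order. A model has a constant initial memory $Z_0$, updates $Z_i=\phi_i(Z_{i-1},T_i)$, and predictions $Q_i(\cdot\mid Z_{i-1})$. These maps are arbitrary and may depend on the automaton and the order.

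**Definition 3.1 (Excess loss and memory).** For a fixed automaton, the *excess loss* of a model is
$$\sum_i\mathbb E\,[-\log Q_i(T_i\mid Z_{i-1})]-L.$$
Its *entropy* is $\max_iH(Z_i)$. Its *width* is the largest logarithm of the number of values of any $Z_i$.

Entropy is at most width. A recurrent network whose hidden state occupies $M$ bits has width at most $M$.

Three baselines are immediate. Guessing every token uniformly has excess loss 1. Storing every token gives excess loss 0 with width $L+1$ in any order. In the forward order, storing $X_i$ gives excess loss 0 with width $\log n$.

**Cuts:** A *cut* of an order is its division, at some time, into read and unread tokens.

## 4 The Arrow of Time for Typical Sources

The backward order is $Y,W_L,\dots,W_1$.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that, for large $n$, the following hold with probability at least $1-\varepsilon$ over the automaton.*

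1. *Every backward model with entropy at most $c\min(L,\sqrt n)$, or with width at most $(1-\varepsilon)\min(L,c\sqrt n)$, has excess loss at least $1-\varepsilon$.*
2. *Some backward model has excess loss $0$ and entropy at most $\min(L+1,C\sqrt n)$.*
3. *If $L\le n^{O(1)}$, some backward model has excess loss at most $1/n$ and width $O(\sqrt{n\log n})$.*

Give both directions the same memory, at least $\log n$ and $o(\min(L,\sqrt n))$ bits. With high probability, the best forward model is perfect and the best backward model gains only $o(1)$ bits over guessing. The gap closes at entropy of order $\sqrt n$, however long the context is.

**Proof overview for Theorem 4.1.** After reading a suffix $v$, a backward model needs to know the function $g_v(q)=\gamma(q\cdot v)$. View the states as balls moved by $v$. After $t$ letters they occupy about $n/t$ bins. Thus $g_v$ is described by the first $t$ letters of $v$ and one bit per occupied bin. The cost $t+n/t$ is smallest at $t=\sqrt n$.

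For the lower bound, take suffixes of length $t\le c\sqrt n$. We show that any one function correlates with very few of the typical $g_v$. A useful memory must then nearly identify $v$.

The difficulty is that the paths of different balls share table entries. Given two words, we look at the entry a ball uses at the first letter where they differ. If the words often lead to the same state, there are $\Omega(n/t)$ such entries whose values are strongly constrained by the rest of the table. This is unlikely enough for a union bound over all pairs of words. The full proof is in Appendix A.

## 5 General Orders

The backward model can compress its suffix because it has read every letter of it, and so knows which balls collide. We now show that compression fails when unread letters are spread among the read ones.

For a constant $\theta\in(0,1/4]$, set
$$\ell_0=\lfloor(\log n)/5\rfloor,\qquad d=\lceil22/\theta^2\rceil\,\ell_0 .$$

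**Definition 5.1 (Scattered cut).** Let $2d\le t\le L$. A cut is *$(\theta,t)$-scattered* if, among the last $t$ letters of $W$, every $d$ consecutive positions include at least $\theta d$ unread ones. Its *backlog* is the number of read letters among these $t$.

**Theorem 5.2.** *For every $\theta\in(0,1/4]$ and $\varepsilon\in(0,1)$ there are $c,C>0$ such that, with high probability, the following holds for all orders. Suppose an order has a $(\theta,t)$-scattered cut with $t\le cn$ and backlog $D$. Then every model in that order with width at most $D-C\log n$, or with entropy at most $c(D-C\log n)$, has excess loss at least $1-\varepsilon$.*

For example, reading the even positions first requires $\Omega(\min(L,n))$ bits.

**Proof overview for Theorem 5.2.** Take two assignments to the read letters. Fill the unread positions of both with the same random letters, and follow the two resulting walks. They are unlikely to be together just after the last position where the assignments differ. We show that they later merge with probability at most $4/n$ per step, whatever the assignments are. So they usually end in different states, and their labels are nearly uncorrelated.

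Although there are exponentially many assignments, each estimate involves only $O(\log n)$ consecutive letters. A union bound over polynomially many local patterns therefore suffices. The full proof is in Appendix B.

The range $t\le cn$ is the largest possible, up to the constant.

**Theorem 5.3.** *For every $\varepsilon\in(0,1)$ there is $C$ such that, for large $n$, with probability at least $1-\varepsilon$, every order has a model with excess loss at most $\varepsilon$ and width at most $\min(L+1,Cn)$.*

A random order attains this bound.

**Corollary 5.4.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds with high probability over the automaton and an independent uniform order. Every model in that order with entropy at most $c\min(L,n)$, or with width at most $(1-\varepsilon)\min(L,cn)$, has excess loss at least $1-\varepsilon$.*

## 6 Conclusion

For a typical finite-state source and long contexts, $\log n$ bits of memory suffice in the generating order. The threshold is $\Theta(\sqrt n)$ in the reverse order and $\Theta(n)$ in a random order. An arrow of time thus arises without cryptographic structure, and the direction that needs less entropy is the generating one.

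These results concern what bounded memory can represent. They do not address training, models that retain their whole context, or whether natural language resembles this source. When backward memory is measured by width and $\sqrt n\ll L\le n^{O(1)}$, a factor of up to $\sqrt{\log n}$ remains between our bounds.

## A Proof of Theorem 4.1

### A.1 Proof Outline

We first reduce lower bounds on the loss to a property of one cut. We then prove two basic facts about paths in a random table. Lemmas A.4–A.6 use these facts to establish part 1. Lemmas A.7 and A.8 bound the number of occupied bins, which gives parts 2 and 3.

Below, $\eta\in(0,1/4)$ is a constant chosen small in terms of $\varepsilon$, and $h_2$ is the binary entropy function.

### A.2 Complete Proof

**Reducing to one cut.** Fix the automaton. Let $P$ be the law of the tokens, and let $P_0$ make all $L+1$ tokens independent and uniform. With $\chi=Y\gamma(1\cdot W)$, the density of $P$ with respect to $P_0$ is $1+\chi$. For a function $R$ of the tokens, define
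$$\beta(R)=\mathbb E_0\big[\mathbb E_0[\chi\mid R]^2\big].$$
This is the chi-squared divergence between the two laws of $R$. By Jensen's inequality, their KL divergence is at most $\log(1+\beta(R))\le2\beta(R)$. Refining $R$ can only increase $\beta(R)$.

Let $S$ and $U$ be the read and unread tokens at a cut. Call the cut *$(m,\eta)$-opaque* if $\beta(S)\le\eta$, and $\beta(R,U)\le\eta$ for every function $R$ of $S$ with at most $2^{m+1}$ values.

**Lemma A.1 (Opaque cuts).** *If an order has an $(m,\eta)$-opaque cut with $m>0$, every model with width at most $m$ or entropy at most $\eta m$ has excess loss at least $1-8\sqrt\eta$.*

*Proof.* Let $Z$ be the memory at the cut. The model's joint law factors as $Q'(S)\,Q''(U\mid Z)$, so its loss is at least $H(S)+H(U\mid Z)$. Under $P_0$, $U$ is uniform and independent of $Z$. The chain rule for KL divergence therefore gives
$$\text{excess loss}\ \ge\ 1-2\beta(S)-2\beta(Z,U).$$

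Under either hypothesis, some set of at most $2^m$ values contains $Z$ with $P$-probability at least $1-\eta$. In the entropy case this is Markov's inequality for $-\log P(Z)$. Let $R=Z$ on this set and $R=\bot$ elsewhere. Then
$$P_0(R=\bot)\le\eta+\sqrt{\beta(S)},\qquad \beta(Z,U)\le\beta(R,U)+P_0(R=\bot)\le2\eta+\sqrt\eta .$$
Substituting proves the lemma. ∎

**Balls that collide stay together.** The *$v$-path* of $q$ is the sequence $q\cdot v_{\le i}$ for $0\le i\le|v|$. We call $q$ *simple for $v$* if these states are distinct. Expose table entries only when they are needed, so that each newly exposed value is uniform. This shows that a given $q$ fails to be simple with probability at most $|v|^2/n$.

Let $\operatorname{lcs}(u,v)$ be the length of the longest common suffix of $u$ and $v$.

**Lemma A.2 (Sticking).** *Suppose the exposed entries are those of a simple $u$-path $x_0,\dots,x_i$, together with a set $F$ of other entries. Let $q'$ be an independent uniform state. The conditional probability that the $v$-path of $q'$ is simple, avoids $F$, and ends at $x_i$ is at most $(1+\operatorname{lcs}(u,v))/n$.*

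*Proof.* Write the second path as $y_0,\dots,y_j$. On the stated event, let $e$ be the largest integer such that the last $e$ steps of the two paths use the same entries. Then $e\le\operatorname{lcs}(u,v)$ and $y_{j-e}=x_{i-e}$.

The state $y_{j-e}$ is either $q'$ or the value of a newly exposed entry. Otherwise its entry would belong to the first path, because the second is simple and avoids $F$. As the first path is simple, it would be the entry of step $i-e$, which contradicts maximality. Each value of $e$ thus contributes probability at most $1/n$. ∎

**Random letters spread a walk out.** We use the following case of Theorem 1.1 of Cai et al. (2023). Consider the directed configuration model with all out-degrees 2 and with in-degrees whose cubes sum to $O(n)$. After $\lfloor2\log n\rfloor$ steps of the random walk, the total variation distance to stationarity, maximized over starting states, tends to 0 in probability.

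Set $\ell=\lceil2\log n\rceil$ and $B=4/\eta$.

**Lemma A.3 (Spreading).** *With probability at least $1-\eta$, the table has the following property. For every state $x$, every $j\ge\ell$ and every $\psi:[n]\to[0,1]$, a uniform word $u$ of length $j$ satisfies*
$$\mathbb E\,\psi(x\cdot u)\le\Big(\frac Bn\sum_q\psi(q)\Big)^{1/2}+o(1),$$
*where the $o(1)$ term does not depend on $x,j,\psi$.*

*Proof.* Given its in-degrees, the table is a directed configuration model. The expected sum of their cubes is $O(n)$, so the degree condition holds with probability at least $1-\eta/4$. Distance to stationarity does not increase with time. Hence, outside a further event of probability $o(1)$, all the laws of $x\cdot u$ with $j\ge\ell$ are within $o(1)$ of one another.

For a uniform state $q$ and a uniform word $u$ of length $\ell$, let
$$\nu(y)=\Pr(q\text{ is simple for }u,\ q\cdot u=y\mid f).$$
The expected missing mass of $\nu$ is at most $\ell^2/n$. Two independent uniform words have expected common suffix length at most 1, so Lemma A.2 gives $\mathbb E\|\nu\|_2^2\le2/n$. With probability at least $1-\eta/2-o(1)$, the missing mass is $o(1)$ and $\|\nu\|_2^2\le B/n$. Apply Cauchy–Schwarz to $\sum_y\nu(y)\psi(y)$. ∎

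**Regular starting states.** Choose $\alpha\in(0,\eta)$ so that
$$\alpha+\sqrt{4\alpha B}<\eta^2/2,\qquad \alpha+h_2(\alpha)<\eta .$$
Put $K=12/\alpha^4$, let $c>0$ be small in terms of $\alpha$, and set $t=\min(L-\ell,\lfloor c\sqrt n\rfloor)$. Note that $t\to\infty$.

For $v\in\{0,1\}^t$ and $0\le p<t$, call $q$ *$(v,p)$-regular* if it is simple for $v$ and each of these sets has at most $Kt$ elements:

- (i) the states simple for $v$ whose $v$-path visits $q\cdot v_{\le p}$;
- (ii) the states $y$ simple for $v_{>p+1}$ with $y\cdot v_{>p+1}=q\cdot v$;
- (iii) the states $q'$ simple for $v$ with $q'\cdot v=q\cdot v$.

For uniform $v$ and $j\ne p$, we have $\Pr(\operatorname{lcs}(v_{\le p},v_{\le j})\ge e)\le2^{-e}$, since each equality determines a later letter from an earlier one. By Lemma A.2, the expected size of (i), counted on the event that $q$ is simple, is at most
$$\sum_{j=0}^t\mathbb E\big[1+\operatorname{lcs}(v_{\le p},v_{\le j})\big]\le2t+p+1\le3t .$$
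The same lemma gives the bounds $t$ for (ii) and $2t$ for (iii). The expected fraction of irregular triples $(v,p,q)$ is therefore at most $c^2+6/K\le\alpha^4$.

Apply Markov's inequality three times. With probability at least $1-\alpha$, there is a set $G$ of at least $(1-\alpha)2^t$ words with the following property. Each $v\in G$ has a set $J(v)$ of at least $(1-\alpha)t$ positions $p$ at which all but $\alpha n$ states are $(v,p)$-regular.

**Different words lead to different states.** Two distinct words *split at $p$* if their longest common prefix has length $p$. The next proof is in the spirit of the compression argument of Gennaro and Trevisan (2000).

**Lemma A.4 (Few agreements).** *With high probability, whenever $v,v'\in\{0,1\}^t$ split at $p$, fewer than $\alpha n$ states $q$ are both $(v,p)$-regular and $(v',p)$-regular and satisfy $q\cdot v=q\cdot v'$.*

*Proof.* Fix $v,v'$, and call such a state *agreeing*. Put $x(q)=q\cdot v_{\le p}$, and call the entry $(x(q),v_{p+1})$ the *pivot* of $q$. Two agreeing states $q,q'$ *conflict* if the $v$-path or $v'$-path of $q'$ visits $x(q)$, or the same holds with their roles exchanged.

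By (i), the conflict graph has average degree at most $4Kt$. If there are $\alpha n$ agreeing states, Turán's theorem gives a conflict-free set of size $r=\lceil\alpha n/(5Kt)\rceil$.

Fix a set $I$ of $r$ states. Let $\mathcal E$ be the event that they are all agreeing and conflict-free. Expose their $v_{\le p}$-paths. On $\mathcal E$, the $r$ pivots are distinct and still unexposed, so assume this is the case. Now expose every other entry. The pivot values remain independent and uniform.

On $\mathcal E$, the $v'$-path of $q\in I$ uses no pivot. It avoids the other pivots because there are no conflicts. It avoids its own because it leaves $x(q)$ by the other letter and never returns. Thus $q\cdot v'$ is already determined.

Let $C(q)$ be the set of states whose $v_{>p+1}$-path is simple, uses no pivot, and ends at $q\cdot v'$. This set is also determined. On $\mathcal E$, it contains the value of the pivot of $q$, and it has at most $Kt$ elements by (ii). Hence $\Pr(\mathcal E)\le(Kt/n)^r$.

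For small $c$, summing over $I$ gives
$$\binom nr\Big(\frac{Kt}n\Big)^r\le\Big(\frac{eKt}{r}\Big)^r\le\Big(\frac{5eK^2c^2}\alpha\Big)^r\le e^{-r}.$$
There are at most $4^{c\sqrt n}$ pairs of words, and $r\ge\alpha\sqrt n/(5Kc)$. The total is $o(1)$ for small $c$. ∎

**From states to labels.** Let $U$ be the first $L-t$ letters, and let $\mu$ be the law of $1\cdot U$. It depends only on $f$. Write $g_v(q)=\gamma(q\cdot v)$ and $\langle g,h\rangle=\sum_q\mu(q)g(q)h(q)$.

**Lemma A.5 (Near-orthogonality).** *With probability at least $1-3\eta$, the set $G$ exists, and $|\langle g_v,g_{v'}\rangle|\le\eta^2/2$ for all $v,v'\in G$ that split at a position in $J(v)\cap J(v')$.*

*Proof.* Fix a table for which $G$ exists and Lemmas A.3 and A.4 hold. For a pair splitting at such a position $p$, discard the states that are irregular for $(v,p)$ or $(v',p)$, the agreeing states, and the states with $\mu(q)>1/(\alpha n)$. At most $4\alpha n$ states are discarded. By Lemma A.3, their mass is at most $\sqrt{4\alpha B}+o(1)$.

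Let $\Phi$ be the sum of $\mu(q)\gamma(q\cdot v)\gamma(q\cdot v')$ over the remaining states. It has mean zero over $\gamma$. Let $\omega(z)$ be the mass of the remaining $q$ with $z\in\{q\cdot v,q\cdot v'\}$. Then $\sum_z\omega(z)\le2$, and (iii) gives $\omega(z)\le2Kt/(\alpha n)$. Changing $\gamma(z)$ changes $\Phi$ by at most $2\omega(z)$. McDiarmid's inequality gives
$$\Pr(|\Phi|>\alpha)\le2\exp\big(-\alpha^3n/(8Kt)\big).$$
For small $c$, the sum over $4^t$ pairs is $o(1)$. The choice of $\alpha$ finishes the proof. ∎

**One memory value serves few words.** The first step below is the usual Johnson bound.

**Lemma A.6 (Short lists).** *On the event of Lemma A.5, for every $h:[n]\to[-1,1]$, at most $2^{\eta t}$ words $v\in G$ satisfy $|\langle g_v,h\rangle|\ge\eta$.*

*Proof.* Suppose $k$ such words have pairwise inner products at most $\eta^2/2$ in absolute value. Sum their functions with suitable signs and apply Cauchy–Schwarz. This gives $k^2\eta^2\le k+k^2\eta^2/2$, so $k\le2/\eta^2$.

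Group the words on the list by the set $J(v)$. There are at most $2^{h_2(\alpha)t}$ groups. Consider the prefix tree of a group with common set $J$, and a path from its root to a leaf. At each branching position in $J$ along this path, choose a word from the other branch. Any two chosen words split at a position in $J$, so there are at most $2/\eta^2$ of them.

Every path thus has at most $\alpha t+2/\eta^2$ branchings, and the group has at most $2^{\alpha t+2/\eta^2}$ words. The lemma follows because $\alpha+h_2(\alpha)<\eta$ and $t\to\infty$. ∎

**Concluding part 1.** Cut the backward order after $Y$ and the last $t$ letters $V$. Put $m=(1-2\eta)t$. Let $R$ be a function of $(Y,V)$ with at most $2^{m+1}$ values, and set $h_R(q)=\mathbb E_0[Yg_V(q)\mid R]$. Then $\mathbb E_0[\chi\mid R,U]=h_R(1\cdot U)$, and so
$$\beta(R,U)=\mathbb E_0\big[Y\langle g_V,h_R\rangle\big]\le\eta+\alpha+2^{m+1}2^{\eta t}2^{-t}\le3\eta .$$
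The three terms account for small correlations, words outside $G$, and words on the lists of Lemma A.6. Taking $h=1$ in that lemma also gives
$$\beta(Y,V)=\mathbb E_0\langle g_V,1\rangle^2\le\eta^2+\alpha+2^{\eta t-t}\le3\eta .$$
The cut is therefore $(m,3\eta)$-opaque, and $m\ge(1-3\eta)\min(L,c\sqrt n)$. Lemma A.1 proves part 1, after decreasing $c$.

**Most balls land in heavy bins.** Call $q$ *$s$-light for $v$* if fewer than $s$ states $q'$ satisfy $q'\cdot v=q\cdot v$.

**Lemma A.7 (Light states).** *Fix a state $q$, a word $v$ of any length $t$, and $s\ge1$ with $\Lambda=\sum_{s\le i\le t}1/i\ge2$. Then $q$ is $s$-light for $v$ with probability at most $4/\Lambda+17t^2/n$.*

*Proof.* We may assume $17t^2<n$. At a cost of $t^2/n$, assume that the path $x_0,\dots,x_t$ of $q$ is simple, and condition on it. Say that $q'$ *joins at $i$* if its states at times $0,\dots,i-1$ are distinct and off this path, and its state at time $i$ is $x_i$. Let $N_i$ count these states. Then
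$$\mathbb EN_i=\prod_{j=0}^{i-1}\Big(1-\frac{t+1+j}n\Big)\in[1-2t^2/n,\;1].$$

Take independent uniform $q',q''$. Condition on $q'$ joining at $i$, and on its path. For $q''$ to join at $i'$, its last entry must either be newly exposed or be the last entry of $q'$. The first case has probability at most $1/n$. The second forces $i'=i$ and $q''\cdot v_{\le i-1}=q'\cdot v_{\le i-1}$, and has probability at most $i/n$ by Lemma A.2. Thus $\mathbb EN_iN_{i'}\le1+i\,\mathbf 1\{i=i'\}$.

For $N=\sum_{s\le i\le t}N_i/i$, these estimates give $\mathbb E(N-\Lambda)^2\le\Lambda+4\Lambda^2t^2/n$. At least $sN$ states join the path, so lightness implies $N<1\le\Lambda/2$. This has probability at most $4/\Lambda+16t^2/n$. ∎

**Lemma A.8 (Few occupied bins).** *There is $C=C(\eta)$ such that, for each $\tau\in[n^{1/3},\sqrt n]$, the following holds with probability at least $1-2\eta$. A uniform word $z$ of length $\lceil12\tau\rceil$ satisfies $\mathbb E_z\big|[n]\cdot z\big|\le Cn/\tau$.*

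*Proof.* For a large constant $A$, put
$$t_j=\lfloor\tau4^{-j}/A\rfloor,\qquad s_j=\tau e^{-A2^j}.$$
Let $j^*$ be the last index with $s_j\ge1$. For $0\le j\le j^*$ we have $2^j\le\ln n$, so $t_j\ge\ell$. Also
$$\sum_{s_j\le i\le t_j}1/i\ \ge\ \ln\frac{t_j}{2s_j}\ \ge\ A2^{j-1}.$$

Let $\lambda_j$ be the probability, given $f$, that a uniform state is $s_j$-light for a uniform word of length $t_j$. Lemma A.7 gives $\sum_j\mathbb E\lambda_j\le35/A$. For large $A$, with probability at least $1-2\eta$, all $\lambda_j\le1/(16B)$ and Lemma A.3 holds. Fix such a table.

A *$j$-block* is a uniform word $uv$ with $|u|=\ell$ and $|v|=t_j$. By Lemma A.3, for every $x$, the state $x\cdot u$ is $s_j$-light for $v$ with probability at most $1/2$. The states that are not light have at most $n/s_j$ images under $v$. Every set $I$ of states therefore satisfies
$$\mathbb E|I\cdot uv|\le|I|/2+n/s_j .$$

Start from $[n]$. For $j=j^*,\dots,0$, apply $b_j=\lceil2A2^j\rceil+2$ independent $j$-blocks. Suppose the expected size before stage $j$ is at most $3n/s_{j+1}$, as it is initially. After the stage it is at most
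$$3\cdot2^{-b_j}e^{A2^j}\frac n{s_j}+\frac{2n}{s_j}\le\frac{3n}{s_j}.$$
The final expected size is at most $3e^An/\tau$. The total length is at most $\sum_j2b_jt_j\le12\tau$, and further letters cannot enlarge the image. ∎

**Concluding part 2.** After reading $Y$ and a suffix $z$, let the memory be the set $Z=\{q:\gamma(q\cdot z)=Y\}$. On reading a letter $a$, replace it by $\{q:q\cdot a\in Z\}$. Given the read tokens, the unread prefix is uniform among the words $u$ of its length with $1\cdot u\in Z$. This memory therefore supports exact predictions.

Clearly $H(Z)\le|z|+1$. Take $\tau=\sqrt n$ and $T=\lceil12\tau\rceil$. If $|z|\ge T$, then $Z$ is determined by $z_{\le T}$ and one bit for each state of $[n]\cdot z_{\le T}$. Lemma A.8 gives $H(Z)\le T+C\sqrt n$.

**Concluding part 3.** Take $\tau=\sqrt{n/\log n}$, $T=\lceil12\tau\rceil$ and $b=\lceil3\log(nL)\rceil$. The image of a word is no larger than the image of any of its factors. By Lemma A.8 and Markov's inequality, a uniform word of length $bT$ has image larger than $2Cn/\tau$ with probability at most $2^{-b}$.

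Let $\mathcal F$ contain the sets $Z$ arising from suffixes shorter than $bT$. Add all preimages of sets of states under words of length $bT$ whose image has size at most $2Cn/\tau$. Then $\log|\mathcal F|=O(bT+n/\tau)=O(\sqrt{n\log n})$.

Run the model of part 2 until its memory leaves $\mathcal F$, and guess uniformly afterward. It leaves with probability at most $(L+1)2^{-b}$, and then loses at most $L$ additional bits. The excess loss is at most $1/n$. A union bound over the three parts completes the proof of Theorem 4.1. ∎

## B Proof of Theorem 5.2

### B.1 Proof Outline

We prove three estimates for two walks over $O(\log n)$ letters. Each must hold for all starting states and all values of the read letters. We obtain this from high moments, computed by running many trials on one gradually exposed table, as in Bordenave et al. (2018).

The use of safe tables and fresh walks follows Cheng (2026, Appendix A), which treats a common, fully random word. Here the words may differ, and only a $\theta$ fraction of their letters need be random.

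### B.2 Complete Proof

**Local patterns.** A *pattern* is a string over $\{0,1,*\}$ in which every $d$ consecutive symbols include at least $\theta d$ stars. Fix a pattern of length $j$, a shift $\Delta\in\{0,1\}^j$, and two starting states, which may be equal. Replace the stars by fair bits to obtain a word $w$. Let $X_i$ and $X_i'$ be the walks from the two states that read $w$ and $w\oplus\Delta$.

**Lemma B.1 (Two walks).** *Fix $\eta>0$. With high probability over the automaton, the following hold for all patterns, shifts and starting states. Probabilities and expectations are over the stars.*

- *(a) If $j=4d+1$ and $\Delta=0$, then $\Pr(X_{j-1}\ne X'_{j-1},\ X_j=X'_j)\le4/n$.*
- *(b) If $2d<j\le10d$ and $\Delta_{2d+1}=1$, then $\Pr(X_j=X'_j)\le\eta$.*
- *(c) If $j=2d$, then $|\mathbb E\gamma(X_j)|\le\eta$ and $\big|\mathbb E[\gamma(X_j)\gamma(X'_j)\mathbf 1\{X_j\ne X'_j\}]\big|\le\eta$.*

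Set $k=\lceil\log^2n\rceil$ and $N=2+20dk$. We prove the lemma through two claims.

**Walks escape small tables.** Call a partial table *safe* if, for every starting state and every pattern of length $d$, the walk uses only its entries with probability at most $1/n$.

**Claim B.2.** *With high probability, every set of at most $N$ entries of $f$ is safe.*

*Proof.* Explore from a state $x$ to depth $\ell_0$ in breadth-first order. This exposes at most $2n^{1/5}$ entries. The probability that two of them lead to previously seen states is $O(n^{-6/5})$. So with high probability, for every $x$, the explored graph is a tree plus at most one arc. A walk from $x$ to a given state is then determined by how often it uses that arc. Hence at most $\ell_0+1$ words of length $\ell_0$ connect any two given states.

Split a pattern of length $d$ into $b=\lceil22/\theta^2\rceil$ blocks of length $\ell_0$. At least $\theta b/2$ blocks have at least $\theta\ell_0/2$ stars. From any state, such a block ends in a given set of $N$ states with probability at most
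$$N(\ell_0+1)2^{-\theta\ell_0/2}\le n^{-\theta/11}.$$
A walk confined to $N$ entries ends every block at one of their values. This has probability at most $n^{-\theta^2b/22}\le1/n$. ∎

**Exposing the table.** Fix a pattern, shift and pair of starting states. Run $k$ trials in succession, with independent stars and the same automaton. In each step, move the first walk and then the second, exposing entries as needed. Expose the labels of the final states at the end of each trial.

A state is *named* if it is a starting state or the value of an exposed entry. At most $N$ states are ever named. A *return* is an exposure whose value is already named. Each exposure is a return with conditional probability at most $N/n$.

A walk is *fresh* at time $i$ if its state was first named in step $i$ of the current trial. The outgoing entries and the label of that state are then unexposed. A fresh walk therefore stays fresh until its entry is a return.

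**Claim B.3.** *Condition on any history after which the exposed table is safe. After $2d$ further steps, both walks are fresh except with probability $\kappa=(4dN+3)/n$.*

*Proof.* Let $\mathcal T$ be the exposed table, and count time from this point. Exclude three events.

1. There is a return in these steps. This has probability at most $4dN/n$.
2. One of the walks uses only $\mathcal T$ for its first $d$ steps. This has probability at most $2/n$.
3. For some $1\le i_1<i_2\le d$, the $d$ letters of one word after position $i_2$ equal the $d$ letters of the other after position $i_1$. Each star in the later stretch must then match an earlier letter. This has probability at most $d^22^{-\theta d}\le1/n$.

Let $i_1\le i_2\le d$ be the first steps at which the two walks use an entry outside $\mathcal T$. Call the walks the leader and the follower, respectively. The leader is fresh from time $i_1$ on. If the follower's entry is unexposed at the start of step $i_2$, the follower is fresh from time $i_2$ on.

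Otherwise $i_1<i_2$, and the leader exposed that entry. Its source was already named at time 0, so it is the entry the leader used in step $i_1$. The follower now retraces the leader's path until their corresponding letters differ. This happens by step $i_2+d\le2d$. The leader visited each of these states only once, so the follower then uses an unexposed entry. It is fresh from that time on. ∎

**Taking moments.**

*Proof of Lemma B.1.* Give each trial a nonnegative score. For (a) and (b), the score is the indicator of the stated event. For (c), treat separately the four scores
$$1\pm\gamma(X_j),\qquad 1\pm\gamma(X_j)\gamma(X'_j)\mathbf 1\{X_j\ne X'_j\}.$$
Let $F$ be the mean score given the automaton.

Truncate the score to zero if the exposed table is unsafe at the start of the trial or, in case (a), after its first $2d$ steps. No truncation occurs on the event $\mathcal G$ of Claim B.2. If each truncated score has conditional mean at most $\rho$ given the earlier trials, then $\mathbb E[\mathbf 1_{\mathcal G}F^k]\le\rho^k$. For every constant $\zeta>0$, it follows that
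$$\Pr\big(\mathcal G\text{ and }F>(1+\zeta)\rho\big)\le(1+\zeta)^{-k}=n^{-\omega(1)}.$$
There are only $n^{O(1)}$ choices of pattern, shift and starting states. It remains to bound $\rho$.

For (a), apply Claim B.3 to steps $1,\dots,2d$ and again to steps $2d+1,\dots,4d$. The probability that both tables are safe and both applications fail is at most $\kappa^2$. The probability of two returns in these steps is at most $(8dN/n)^2$.

Outside these events, suppose the score is not truncated and $X_{4d}\ne X'_{4d}$. Since $\Delta=0$, the walks were in different states throughout, and so used different entries in each step. Both were fresh at time $2d$ or at time $4d$, and a single return affects only one of them. Hence one is fresh at time $4d$. The two final entries are distinct and at least one is unexposed, so they agree with conditional probability $1/n$. The total is at most
$$1/n+\kappa^2+(8dN/n)^2\le2/n .$$
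Take $\rho=2/n$ and $\zeta=1$.

For (b), suppose both walks are fresh at time $2d$. They read different letters in the next step. Without a return, they are distinct and fresh from then on. We can take $\rho=\kappa+20dN/n=o(1)$.

For (c), if both walks end fresh, their labels are unexposed and the score has conditional mean 1. Otherwise it is at most 2. Take $\rho=1+\kappa$ and $\zeta=\eta/2$. ∎

**Different assignments are nearly orthogonal.** Fix an automaton satisfying Lemma B.1, and a $(\theta,t)$-scattered cut with $t\le\eta n/4$. Call the last $t-2d$ letter positions the *core*. It contains at least $D-2d$ read letters.

Let $a,a'$ be assignments to all the read letters that differ somewhere in the core. Complete both with the same uniform unread letters $u$. Let $X_i,X_i'$ be the resulting walks from state 1, and let $p$ be the last position where $a$ and $a'$ differ. In each application of Lemma B.1 below, we condition on the letters before the stretch in question.

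Put $p'=\min(L,p+4d+1)$. Part (b), applied to positions $p-2d,\dots,p'$, gives $\Pr(X_{p'}=X'_{p'})\le\eta$. For $p'<i\le L$, part (a), applied to positions $i-4d,\dots,i$, bounds the probability of merging at step $i$ by $4/n$. Hence
$$\Pr(X_L=X'_L)\le\eta+4t/n\le2\eta .$$
Part (c), applied to the last $2d$ positions, now gives
$$\big|\mathbb E_u\,\gamma(X_L)\gamma(X'_L)\big|\le3\eta. \tag{1}$$

**Concluding that the cut is opaque.** If $Y$ is unread, then $\beta(S)=0$. Otherwise part (c) gives $\beta(S)\le\eta^2$.

Put $m=D-2d-2-\log(1/\eta)$. If $m\le0$, the theorem is vacuous for large $C$. Otherwise let $R$ be a function of $S$ with at most $2^{m+1}$ values. Under $P_0$, draw $(R,Y)$, and then draw two conditionally independent copies $a,a'$ of the read letters. Expanding the square gives
$$\beta(R,U)\le\beta(R,Y,U)=\mathbb E_{a,a'}\,\mathbb E_u\,\gamma(X_L)\gamma(X'_L).$$
The probability that $a$ and $a'$ agree on the core is at most
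$$\sum_{r,y}\ \max_{\sigma}\ P_0\big(R=r,\ Y=y,\ a|_{\rm core}=\sigma\big)\le2^{m+2}\,2^{-(D-2d)}=\eta .$$
Together with (1), this gives $\beta(R,U)\le4\eta$. The cut is $(m,4\eta)$-opaque with $m=D-O(\log n)$. For small $\eta$, Lemma A.1 proves the theorem. ∎

## C Proof of Theorem 5.3

We use the meeting-time law of Cheng (2026, Section 2). Fix $C>0$ and two distinct states before the table is drawn. The fraction of words of length $\lfloor Cn\rfloor$ that send them to different states converges in probability to $e^{-C}$. None of our other results depends on this law.

Choose $\eta\in(0,1/4)$ with $2\eta\le\varepsilon$ and $h_2(\eta)\le\varepsilon$. Let $T=\lfloor Cn\rfloor$. If $L\le T+\ell$, store all the tokens.

Otherwise, let $V$ be the last $T$ letters, and put
$$\widehat Y=\gamma(1\cdot V),\qquad\psi(q)=\Pr\nolimits_V(q\cdot V\ne1\cdot V).$$
By symmetry and the meeting-time law, the expectation of $\frac1n\sum_q\psi(q)$ tends to $e^{-C}$. Markov's inequality and Lemma A.3 show that, with probability at least $1-2\eta$,
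$$P(Y\ne\widehat Y)\le\sqrt{2Be^{-C}/\eta}+o(1)\le\eta ,$$
provided $C$ is large enough.

Consider the law in which the letters are uniform and the label equals $\widehat Y$ with probability $1-\eta$. In any order, its conditional distributions depend only on the read part of $(V,Y)$. A model of width $T+1$ therefore represents it exactly. Its excess loss is at most $h_2(\eta)\le\varepsilon$. ∎

## D Proof of Corollary 5.4

Set $\theta=\varepsilon/4$ and $t=\min(L,\lfloor cn\rfloor)$, with $c\le1$ from Theorem 5.2. Generate the order by giving the tokens independent uniform times in $[0,1]$, and cut at time $1-2\theta$. Each letter is unread independently with probability $2\theta$.

By the Chernoff bound, a given stretch of $d$ letters has fewer than $\theta d$ unread ones with probability at most $e^{-\theta d/4}\le n^{-2}$. So the cut is $(\theta,t)$-scattered with high probability. Its backlog is at least $(1-3\theta)t$ with high probability. Since $t/\log n\to\infty$,
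$$D-C\log n\ge(1-\varepsilon)\min(L,cn).$$
Theorem 5.2 gives both claims, after decreasing $c$. ∎
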